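# Duality for general utility functions with proportional transaction costs under model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-static utility maximization with proportional transaction costs in the discrete-time nondominated framework of Bouchard and Nutz. Deng, Tan and Yu proved duality and existence for exponential utility, assuming no-arbitrage of the second kind and bounded, strictly positive costs. We extend their theorem to every nonconstant, nondecreasing, upper semicontinuous concave utility, and to a class of random multivariate utilities. Utilities unbounded from above, such as the logarithm, require a prior-by-prior finiteness condition. The endowment is any Borel random vector, and costs may vanish or be unbounded. The no-arbitrage hypothesis is that null strategies are reversible. This hypothesis is also necessary if the formula in terms of strictly consistent price systems is to hold for all utilities in our class that are bounded from above. The proof uses neither compactness of the priors nor medial limits.

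## 1. Introduction

Convex duality expresses the value of an optimal investment problem through pricing measures. For one probabilistic model and a frictionless market, it is available for a wide class of utilities; see Kramkov and Schachermayer [16] and, for exponential utility with a random endowment, Delbaen et al. [13].

With proportional transaction costs, consistent price systems take the place of martingale measures, and it is natural to let utility depend on the whole vector of terminal holdings, as in Deelstra, Pham and Touzi [12]. In discrete time and for one model, Pennanen and Perkkiö [19, 20] and Perkkiö [21] obtained very general existence and duality theorems. Their basic hypothesis is a linearity condition that extends the robust no-arbitrage condition of Schachermayer [25].

Less is known when the investor uses a nondominated family of priors. In the framework of Bouchard and Nutz [8], arbitrage and superhedging with transaction costs are treated in [3, 4, 7, 9]. Optimal strategies were constructed by Nutz [18], Blanchard and Carassus [6] and Carassus and Ferhoune [10] without frictions. Neufeld and Šikić [17] did so with frictions, for objectives bounded from above. These four papers use primal methods. Bartl [1] proved duality for exponential utility without frictions. Bartl, Cheridito and Kupper [2] treated more general utilities bounded from above, also without frictions. They do not need a product structure on the priors, but they impose compactness-type conditions and, for measurable endowments, the existence of medial limits. The closest work to ours is that of Deng, Tan and Yu [14], who proved duality with transaction costs and static options. Their proof relies on the fact that wealth factors out of an exponential utility.

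The purpose of this paper is to prove that duality for general utilities. Our main result, Theorem 1, improves [14, Theorem 1] in three ways.

First, the utility may be random, multivariate and nonsmooth, and it may take the value $-\infty$ (Assumption 2). If it is bounded from above, no further condition is needed. Otherwise we impose one of two finiteness conditions, neither of which is uniform over the priors (Assumption 3). Asymptotic elasticity plays no role.

Second, we remove efficient friction and the bound on transaction costs. We replace no-arbitrage of the second kind by the weaker requirement that null strategies be reversible. This covers the strict no-arbitrage condition of [3], to which [14] expected the exponential result to extend. It also covers arbitrage-free frictionless markets with nonnegative prices.

Third, the dual problem may be restricted to strictly consistent price systems whose pricing measure is equivalent to a prior. Theorem 2 shows that our no-arbitrage condition is exactly what this formula requires if it is to hold for all utilities in our class that are bounded from above.

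The proof is a dynamic programming argument on the dual side. Dual recursions for exponential utility appear in [1, 14]; ours takes the unnormalized price system as its state. The no-arbitrage condition gives a finite-dimensional constraint qualification at quasi every node, and Fenchel's theorem then yields the optimal trades. Several ingredients come from earlier work. Backward recursions on dual cones are used by Rokhlin [24] and in [3, 4]. Linearity conditions were brought to the quasi-sure setting in [17]. Measurability through rational wealth levels is used in [18]. Assumption 3(b), which involves two multiples of one dual element, adapts a single-prior condition of Perkkiö [21].

Section 2 describes the model. Section 3 states the results and applies them to indifference prices. Section 4 contains the proofs, and the Appendix gives two examples with a duality gap.

**Notation.** For a Polish space $E$, $\mathfrak B(E)$ is the set of Borel probabilities on $E$. A function $f$ is *lower semianalytic* (l.s.a.) if all sets $\{f<c\}$ are analytic. Expectations follow the convention $\infty-\infty=-\infty$. A property holds *quasi surely* (q.s.) if it holds outside a universally measurable set that is null for every prior. We write $\operatorname{ri}$ for relative interior and $\operatorname{dom}w=\{w<\infty\}$. Vectors are ordered componentwise, $\mathbf 1=(1,\dots,1)$, and $\mathbf 1_d$ is the $d$-th unit vector. The argument $\omega$ is often omitted.

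## 2. Market model and problem formulation

### 2.1. Market model and preliminaries

**The priors.** Let $T\ge1$, let $\Omega_1$ be a Polish space, and put $\Omega_t=\Omega_1^t$, with $\Omega_0$ a single point. Let $\mathcal F_t$ be the universal completion of the Borel $\sigma$-field of $\Omega_t$. Functions on $\Omega_t$ are also regarded as functions on $\Omega=\Omega_T$.

For $t<T$ and $\omega\in\Omega_t$ we are given a nonempty convex set $\mathcal P_t(\omega)\subset\mathfrak B(\Omega_1)$. The graph of $\mathcal P_t$ is assumed analytic. The set of priors is
$$
\mathcal P=\{P_0\otimes\cdots\otimes P_{T-1}:\ P_t\text{ is a universally measurable selector of }\mathcal P_t\}.
$$

**The market.** There are $d$ assets. For $t\le T$, the solvency cone $K_t$ is a Borel measurable random closed convex cone in $\mathbb R^d$, defined on $\Omega_t$. Its dual cone is $K_t^*=\{z:z\cdot k\ge0\text{ for all }k\in K_t\}$. The following is a standing assumption.

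**Assumption 1.** For all $t$ and $\omega$, $\mathbb R^d_+\subset K_t(\omega)$ and $-\mathbf 1_d\notin K_t(\omega)$.

Thus $K_t^*\subset\mathbb R^d_+$, and $z^d>0$ on $\operatorname{ri}K_t^*$. The random set $K_t^*$ is measurable, so it has a pointwise dense sequence $(z_n)$ of Borel selectors [23, Chapter 14]. A point $z\in K_t^*$ lies in $\operatorname{ri}K_t^*$ if and only if for every $n$ there is $j$ with $z-z_n/j\in K_t^*$. Hence $\operatorname{ri}K_t^*$ has a Borel graph.

Let $\mathcal A$ be the set of adapted processes $\eta=(\eta_t)_{t\le T}$ with $\eta_t\in-K_t$ q.s. There are also $e\ge0$ options with Borel payoffs $\zeta_i:\Omega\to\mathbb R^d$. They are traded at time $0$, at price zero and with a cost $c_i\ge0$ per unit. The outcome of a semi-static strategy $(\ell,\eta)\in\mathbb R^e\times\mathcal A$ is
$$
G^{\ell,\eta}=\sum_{i=1}^e\ell_i\zeta_i-c(\ell)\mathbf 1_d+\sum_{t=0}^T\eta_t,
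\qquad c(\ell)=\sum_{i=1}^e c_i|\ell_i|.
$$

### 2.2. The utility maximization problem

**Assumption 2.** The function $U:\Omega\times\mathbb R^d\to[-\infty,\infty)$ has the following properties.

(i) $U(\cdot,x)$ is l.s.a., and $U(\omega,\cdot)$ is concave and upper semicontinuous. Moreover, $U(\omega,x+k)\ge U(\omega,x)$ for $k\in K_T(\omega)$.

(ii) There is $x_0\in\mathbb R^d$ such that $\inf_\omega U(\omega,x_0)>-\infty$, and $U(\omega,x_0+nx)\to-\infty$ as $n\to\infty$ whenever $x\notin K_T(\omega)$.

For a Borel endowment $\xi:\Omega\to\mathbb R^d$, the problem is
$$
V(\xi)=\sup_{(\ell,\eta)\in\mathbb R^e\times\mathcal A}\ \inf_{P\in\mathcal P}E^P\big[U(\xi+G^{\ell,\eta})\big].\tag{1}
$$
The conjugate of $U$ is
$$
\tilde U(\omega,z)=\sup_{x\in\mathbb R^d}\{U(\omega,x)-x\cdot z\}.
$$
By monotonicity, it equals $+\infty$ outside $\mathbb R^d_+$, and the supremum may be restricted to $\mathbb Q^d$. Also $U(\omega,x)=\inf\{U(\omega,q):q\in\mathbb Q^d,\ q\ge x\}$. Hence $U$ and $\tilde U$ are jointly l.s.a.

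**Numéraire-based utilities.** A *scalar utility* is a nonconstant, nondecreasing, upper semicontinuous concave function $u:\mathbb R\to[-\infty,\infty)$. We set $u(-\infty)=-\infty$. The liquidation value
$$
L(\omega,x)=\sup\{r\in\mathbb R:x-r\mathbf 1_d\in K_T(\omega)\}\in[-\infty,\infty)
$$
is Borel. In $x$, it is concave, positively homogeneous and upper semicontinuous, and $\{L\ge0\}=K_T$. Therefore $U=u\circ L$ satisfies Assumption 2, with $x_0=r_0\mathbf 1_d$ for any $r_0$ such that $u(r_0)>-\infty$. Furthermore,
$$
\tilde U(z)=\tilde u(z^d)\quad\text{for }z\in K_T^*,\qquad\text{where }\tilde u(y)=\sup_r\{u(r)-ry\}.\tag{2}
$$

If a terminal position $X$ has a finite liquidation value, one can add $L(X)\mathbf 1_d-X\in-K_T$ to $\eta_T$. Under the assumptions of [14], $L$ is always finite. Problem (1) with $U=u\circ L$ is then the problem of [14], in which all positions are liquidated at time $T$.

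### 2.3. The no-arbitrage condition

**Definition 1.** Condition $\mathrm{NA}_{\rm lin}(\mathcal P)$ holds if, for all $(\ell,\eta)\in\mathbb R^e\times\mathcal A$,
$$
G^{\ell,\eta}=0\ \text{q.s.}\quad\Longrightarrow\quad c(\ell)=0\ \text{ and }\ \eta_t\in K_t\ \text{q.s. for all }t.
$$

In other words, every strategy with zero outcome can be reversed. For one prior and no options, this is a known reformulation of robust no-arbitrage [24, 25]. The next proposition compares it with the usual quasi-sure conditions. We write $X_t=\sum_{s\le t}\eta_s$.

**Proposition 1.** Suppose that $G^{\ell,\eta}\in K_T$ q.s. implies $\ell=0$, which is vacuous if $e=0$. Then each of the following implies $\mathrm{NA}_{\rm lin}(\mathcal P)$.

(i) $\operatorname{int}K_t^*\ne\emptyset$ for all $t$, and $\mathrm{NA}_2(\mathcal P)$ holds: an $\mathcal F_t$-measurable vector that lies in $K_{t+1}$ q.s. lies in $K_t$ q.s.

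(ii) Strict no-arbitrage holds: for all $t$ and $\eta\in\mathcal A$, $X_t\in K_t$ q.s. implies $X_t=0$ q.s.

(iii) $K_t=\{x:x\cdot S_t\ge0\}$ for a Borel adapted $S\ge0$ with $S^d=1$, and every q.s. nonnegative gain $\sum_{t<T}H_t\cdot(S_{t+1}-S_t)$, with $H$ adapted, vanishes q.s.

*Proof.* Let $G^{\ell,\eta}=0$ q.s. Then $\ell=0$ and $X_T=0$. All statements below hold q.s.

(i) If $X_{t+1}\in K_{t+1}$, then $X_t=X_{t+1}-\eta_{t+1}\in K_{t+1}$, so $X_t\in K_t$. Thus $X_t\in K_t$ for all $t$. Since $K_t\cap-K_t=\{0\}$, forward induction gives $\eta=0$.

(ii) If $X_t=0$ and $t\geq1$, then $X_{t-1}=-\eta_t\in K_t$. Applying the hypothesis with $\eta_t$ replaced by $0$ gives $X_{t-1}=0$. Hence $\eta=0$.

(iii) We have
$$
0=X_T\cdot S_T=\sum_{t\le T}\eta_t\cdot S_t+\sum_{t<T}X_t\cdot(S_{t+1}-S_t).
$$
The last sum is therefore nonnegative, and so it is zero. Hence $\eta_t\cdot S_t=0$ for every $t$. ∎

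## 3. Utility maximization for general utility functions

### 3.1. The convex duality result

Define the random vector $\varphi$ by
$$
\varphi^j=1+|\xi^j|+\sum_{i=1}^e|\zeta_i^j|,\qquad j=1,\dots,d.
$$
Let $\mathcal Z(\xi)$ be the set of pairs $(P,Z)$ such that $P\in\mathcal P$, $Z$ is a $P$-martingale with $Z_t\in K_t^*$ $P$-a.s., $E^P[\varphi\cdot Z_T]<\infty$, and
$$
\big|E^P[\zeta_i\cdot Z_T]\big|\le c_iZ_0^d,\qquad i=1,\dots,e.\tag{3}
$$
Let $\mathcal Z^\circ(\xi)$ be the subset of *strictly consistent* pairs: $Z_t\in\operatorname{ri}K_t^*$ $P$-a.s. for all $t$, and (3) is strict whenever $c_i>0$. The dual objective is
$$
J_\xi(P,Z)=E^P\big[\tilde U(Z_T)+\xi\cdot Z_T\big].
$$
It takes values in $(-\infty,\infty]$, because $\tilde U(z)\ge U(x_0)-x_0\cdot z$.

**Assumption 3.** At least one of the following holds.

(a) $U(\omega,n\mathbf 1)/n\to0$ for every $\omega$. Moreover, if $n\in\mathbb N$ and a strategy $(\ell,\eta)$ satisfy $U(n\varphi+G^{\ell,\eta})>-\infty$ q.s., then $U(n\varphi+G^{\ell,\eta})^+\in L^1(P)$ for every $P\in\mathcal P$.

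(b) For every $P\in\mathcal P$ there are $(P',Z)\in\mathcal Z(\xi)$ and constants $\kappa<\infty$ and $\lambda>1$ such that $P\le\kappa P'$ and
$$
E^{P'}\big[\tilde U(Z_T)^++\tilde U(\lambda Z_T)^+\big]<\infty.
$$

If $U$ is bounded from above, both conditions hold for every $\xi$. For (b), take $P'=P$ and $Z=0$.

**Theorem 1.** Let $\xi$ be Borel, and suppose that Assumptions 1–3 and $\mathrm{NA}_{\rm lin}(\mathcal P)$ hold. Then
$$
V(\xi)=\inf_{P\in\mathcal P}\ \sup_{(\ell,\eta)}E^P\big[U(\xi+G^{\ell,\eta})\big]
=\inf_{\mathcal Z(\xi)}J_\xi=\inf_{\mathcal Z^\circ(\xi)}J_\xi<\infty,\tag{4}
$$
and the supremum in (1) is attained.

The common value may be $-\infty$. We do not assert that the infima are attained.

**Theorem 2.** Under Assumption 1, $\mathrm{NA}_{\rm lin}(\mathcal P)$ holds if and only if $V(0)=\inf_{\mathcal Z^\circ(0)}J_0$ for every $U$ that satisfies Assumption 2 and is bounded from above.

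For numéraire-based utilities, let $\mathcal S(\xi)$ be the set of triples $(P,Q,S)$ with the following properties: $P\in\mathcal P$ and $Q\sim P$; $S$ is a $Q$-martingale with $S^d=1$ and $S_t\in\operatorname{ri}K_t^*$ a.s.; $E^Q[\varphi\cdot S_T]<\infty$; and $|E^Q[\zeta_i\cdot S_T]|\le c_i$ for all $i$.

**Corollary 1.** Suppose that Assumption 1 and $\mathrm{NA}_{\rm lin}(\mathcal P)$ hold, and let $\xi$ be Borel. Let $u$ be a scalar utility that is bounded from above or, more generally, for which $U=u\circ L$ satisfies Assumption 3. Then an optimal strategy exists, and
$$
V(\xi)=\inf_{y>0}\ \inf_{(P,Q,S)\in\mathcal S(\xi)}
\Big\{E^P\Big[\tilde u\Big(y\frac{dQ}{dP}\Big)\Big]+yE^Q[\xi\cdot S_T]\Big\}.\tag{5}
$$

*Proof.* Put $Z_t=yE^P[dQ/dP\,|\,\mathcal F_t]S_t$. The pairs $(P,Z)$ obtained in this way belong to $\mathcal Z(\xi)$. They include all of $\mathcal Z^\circ(\xi)$, as one sees by taking $y=Z_0^d$, $dQ/dP=Z_T^d/y$ and $S=Z/Z^d$. Now use (2) and (4). ∎

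**Remark 1.** Corollary 1 contains [14, Theorem 1], whose hypotheses imply $\mathrm{NA}_{\rm lin}(\mathcal P)$ by Proposition 1(i). For $u(r)=-e^{-\gamma r}$ we have $\tilde u(y)=\frac y\gamma(\log\frac y\gamma-1)$. Minimizing over $y$ in (5) gives
$$
V(\xi)=-\exp\Big(-\inf_{(P,Q,S)\in\mathcal S(\xi)}\big\{\gamma E^Q[\xi\cdot S_T]+\mathcal E(Q,P)\big\}\Big),
$$
where $\mathcal E$ is relative entropy. The dual class in [14] also allows $Q\ll P$ and has weaker integrability requirements. Its additional elements do not lower the infimum. This follows from Lemma 2 below if $\xi\cdot S_T\in L^1(Q)$, and otherwise $E^Q[\xi\cdot S_T]=+\infty$.

**Remark 2.** For logarithmic and power utilities, the first part of Assumption 3(a) is automatic. The second part involves no bound that is uniform in the prior or in the strategy.

Here is a class of possibly nondominated markets satisfying (b). Let $e=0$, $d=2$ and $\Omega_1=[-\frac12,\frac12]$, and let $\xi$ be bounded. Suppose that $S_t=(\prod_{s\le t}(1+\omega_s),1)\in K_t^*$. Suppose also that all $\mathcal P_t(\omega)$ equal one set containing two laws with means of opposite signs. Any kernel can be centred by mixing it with one of these laws, while keeping a weight of at least some fixed $\delta>0$. So every prior satisfies $P\le\delta^{-T}P'$ for a prior $P'$ under which $S$ is a martingale. If a scalar utility $u$ is not affine, then $\tilde u$ is finite at two positive points $y<\lambda y$, and (b) holds with $Z=yS$.

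The Appendix shows that Assumption 3 cannot be replaced by finiteness of $V(\xi)$. It also shows that one can neither drop the growth condition in (a) nor allow $\lambda=1$ in (b).

### 3.2. Utility indifference prices

Let $U=u\circ L$ for a scalar utility $u$ that is bounded from above. Fix $x\in\mathbb R^d$ with $V(x)>-\infty$. The seller's indifference price and the superhedging price of a Borel claim $\xi$ are
$$
\begin{aligned}
\pi(\xi)&=\inf\{r:V(x+r\mathbf 1_d-\xi)\ge V(x)\},\\
\bar\pi(\xi)&=\inf\{r:r\mathbf 1_d-\xi+G^{\ell,\eta}\in K_T\text{ q.s. for some }(\ell,\eta)\}.
\end{aligned}
$$
The following result extends the price formula and the large-volume limit obtained in [14] for exponential utility.

**Proposition 2.** Suppose that Assumption 1 and $\mathrm{NA}_{\rm lin}(\mathcal P)$ hold. For $(P,Z)\in\mathcal Z^\circ(\xi)$, put $a(P,Z)=E^P[\tilde u(Z_T^d)]+x\cdot Z_0-V(x)$. Then $a\ge0$,
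$$
\pi(\xi)=\sup_{(P,Z)\in\mathcal Z^\circ(\xi)}\frac{E^P[\xi\cdot Z_T]-a(P,Z)}{Z_0^d},
$$
and $\pi(\beta\xi)/\beta\uparrow\bar\pi(\xi)$ as $\beta\uparrow\infty$.

## 4. Proof of main results

### 4.1. Auxiliary facts and weak duality

We use three standard results.

**(A)** [5, Lemma 7.30 and Propositions 7.47–7.50]. Composition with a Borel map and integration against a Borel kernel preserve lower semianalyticity. Let $g$ be l.s.a. on an analytic subset $D$ of a product of Polish spaces. Then $g_*(x)=\inf\{g(x,y):(x,y)\in D\}$ is l.s.a., where $\inf\emptyset=\infty$. For every $\varepsilon>0$, the set $D$ has a universally measurable selector $y(\cdot)$ on its projection such that $g(x,y(x))\le g_*(x)+\varepsilon$ if $g_*(x)>-\infty$, and $g(x,y(x))\le-1/\varepsilon$ otherwise.

**(B)** [11, Theorems III.22 and III.23]. The projection on $\Omega_t$ of a set in $\mathcal F_t\otimes\mathcal B(\mathbb R^d)$ belongs to $\mathcal F_t$, and the set has an $\mathcal F_t$-measurable selector on this projection. This uses the universal completeness of $\mathcal F_t$.

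**(C)** [22, Theorem 16.4]. Let $w$ be a proper convex function, not necessarily closed. Let $K$ be a closed convex cone such that $\operatorname{ri}\operatorname{dom}w\cap\operatorname{ri}K^*\neq\emptyset$. Then, for every $x$,
$$
\inf_{z\in\operatorname{ri}K^*}\{w(z)+x\cdot z\}=\max_{y\in x-K}\ \inf_z\{w(z)+y\cdot z\}.
$$

Call an adapted, a.s. real-valued process $(N_s)_{t\le s\le T}$ a *generalized $P$-supermartingale* if
$$
E^P[|N_{s+1}|\mid\mathcal F_s]<\infty\quad\text{and}\quad E^P[N_{s+1}\mid\mathcal F_s]\le N_s\quad\text{a.s.}
$$
These processes form a convex cone. Their negatives are called generalized submartingales. The next facts are classical; compare [15].

**Lemma 1.** Let $(N_s)_{t\le s\le T}$ be a generalized $P$-supermartingale.

(i) If $N_T\ge-\Theta$ with $0\le\Theta\in L^1(P)$, then $N_s\ge-E^P[\Theta\mid\mathcal F_s]$ for all $s$. If also $N_t\in L^1(P)$, then $N$ is a true supermartingale.

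(ii) If $N_t\le0\le N_T$, then $N=0$.

Moreover:

(iii) Let $Z$ be adapted and $\mathbb R^d_+$-valued, with $E^P[Z_{s+1}\mid\mathcal F_s]=Z_s$ for $s\ge t$. Let $Y$ be adapted, with $Z_s\cdot(Y_s-Y_{s-1})\le0$ for $s>t$. Then $(Z_s\cdot Y_s)_{s\ge t}$ is a generalized $P$-supermartingale.

*Proof.* The bound in (i) follows by backward induction. It makes all negative parts integrable, so $E^P[N_{s+1}]\le E^P[N_s]$, and the second claim follows. In (ii), part (i) gives $N\ge0$, so $N$ is a nonnegative supermartingale starting from $0$.

For (iii), note that $Z_{s+1}\cdot Y_{s+1}\le Z_{s+1}\cdot Y_s$. The right side is conditionally integrable, with conditional mean $Z_s\cdot Y_s$. This controls the positive part of $Z_{s+1}\cdot Y_{s+1}$, but its conditional mean may be $-\infty$. We therefore relax the first requirement in the definition, here and in all that follows, to
$$
E^P[N_{s+1}^+\mid\mathcal F_s]<\infty\quad\text{a.s.}
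$$
Part (iii) is asserted in this sense. The relaxed class is still a convex cone, and the proofs of (i) and (ii) apply to it without change. ∎

**Lemma 2.** Let $P\in\mathcal P$, and let $Z$ be a $P$-martingale with $Z_t\in K_t^*$ a.s. Suppose that $\xi\cdot Z_T$ and all $\zeta_i\cdot Z_T$ are integrable and that (3) holds. Then $E^P[U(\xi+G^{\ell,\eta})]\le J_\xi(P,Z)$ for every strategy $(\ell,\eta)$.

*Proof.* We may assume that $J_\xi(P,Z)<\infty$ and that $U(\xi+G^{\ell,\eta})^-$ is integrable. Put
$$
N_t=Z_t\cdot\sum_{s\le t}\eta_s,\qquad
R=\tilde U(Z_T)+Z_T\cdot\Big(\xi+\sum_i\ell_i\zeta_i-c(\ell)\mathbf 1_d\Big).
$$
Then $R$ is integrable, $E^P[R]\le J_\xi(P,Z)$, and $U(\xi+G^{\ell,\eta})\le R+N_T$. Hence $N_T^-$ is integrable. Lemma 1 gives $E^P[N_T]\le N_0\le0$. ∎

Thus each of the first three expressions in (4) is at most the next. To prove Theorem 1, it remains to show that $\inf_{\mathcal Z^\circ(\xi)}J_\xi<\infty$ and to find a strategy such that
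$$
\inf_{P\in\mathcal P}E^P\big[U(\xi+G^{\ell,\eta})\big]\ge\inf_{\mathcal Z^\circ(\xi)}J_\xi.\tag{6}
$$

### 4.2. Proof of Theorem 1 (case $e=0$, constant endowment)

In this subsection $e=0$ and $\xi=x\in\mathbb R^d$. Of Assumption 1 we use only the inclusion $\mathbb R^d_+\subset K_t$.

By monotonicity, the second part of Assumption 3(a) now reads as follows. For all $x'\in\mathbb R^d$ and $\eta\in\mathcal A$,
$$
U\Big(x'+\sum_t\eta_t\Big)>-\infty\ \text{q.s.}\quad\Longrightarrow\quad
U\Big(x'+\sum_t\eta_t\Big)^+\in L^1(P)\ \text{ for all }P\in\mathcal P.\tag{7}
$$
Replace $U$ by $U(x_0+\cdot)-\inf_\omega U(\omega,x_0)$ and $x$ by $x-x_0$. This preserves the assumptions and shifts both sides of (6) by the same constant. We may therefore assume that $x_0=0$ and $U(\cdot,0)\ge0$, so that $\tilde U\ge0$.

**The dual recursion.** We define $\bar w_t,w_t:\Omega_t\times\mathbb R^d_+\to[0,\infty]$ backwards, starting from $\bar w_T=\tilde U$. For $t\le T$, put
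$$
w_t(\omega,z)=\begin{cases}\bar w_t(\omega,z),&z\in\operatorname{ri}K_t^*(\omega),\\+\infty,&\text{otherwise}.\end{cases}
$$
For $t<T$, put
$$
\bar w_t(\omega,z)=\inf\Big\{\int w_{t+1}\big(\omega,\omega',f(\omega')\big)\,p(d\omega'):\ p\in\mathcal P_t(\omega),\ \int f\,dp=z\Big\},\tag{8}
$$
where $f:\Omega_1\to\mathbb R^d_+$ ranges over universally measurable functions.

The controls $(p,f)$ can be parametrized by the Polish space $\mathsf A=\mathfrak B(\Omega_1\times\mathbb R^d_+)$. For $a\in\mathsf A$, let $p_a$ be the first marginal. By [5, Corollary 7.27.1], there is a disintegration $a=p_a(d\omega')\,r(dz\mid a,\omega')$ with $r$ jointly Borel. Let $f_a(\omega')$ be the mean of $r(\cdot\mid a,\omega')$ when this is finite, and $0$ otherwise. Then $(a,\omega')\mapsto f_a(\omega')$ is Borel. Every control $(p,f)$ equals $(p_a,f_a)$ up to a $p$-null set, with $a$ the law of $(\omega',f(\omega'))$ under $p$.

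**Lemma 3.** The functions $\bar w_t$ and $w_t$ are l.s.a., and they are convex in $z$.

*Proof.* Both properties hold for $\bar w_T$, and they pass from $\bar w_t$ to $w_t$. Suppose that they hold for $w_{t+1}$. The set
$$
\Big\{(\omega,z,a):p_a\in\mathcal P_t(\omega),\ \int f_a\,dp_a=z\Big\}
$$
is analytic, and the integral in (8) is l.s.a. in $(\omega,a)$. So $\bar w_t$ is l.s.a. by (A).

For convexity, fix $\omega$. Let $(p_i,f_i)$ be a control for $z_i$, $i=1,2$, and let $\theta_1,\theta_2>0$ sum to one. Put
$$
p=\theta_1p_1+\theta_2p_2\in\mathcal P_t(\omega),\qquad h_i=\theta_i\frac{dp_i}{dp},\qquad f=h_1f_1+h_2f_2.
$$
Then $h_1+h_2=1$ $p$-a.s. and $\int f\,dp=\theta_1z_1+\theta_2z_2$. Convexity of $w_{t+1}$ gives
$$
\int w_{t+1}(f)\,dp\le\theta_1\int w_{t+1}(f_1)\,dp_1+\theta_2\int w_{t+1}(f_2)\,dp_2.
$$
Taking infima over the two controls completes the proof. ∎

**Lemma 4.** Let $t<T$, $P\in\mathcal P$, $B\in\mathcal F_t$ and $\varepsilon>0$. Let $z:B\to\mathbb R^d_+$ be $\mathcal F_t$-measurable, with $\bar w_t(z)<\infty$ on $B$. Then there are $P'\in\mathcal P$, equal to $P$ on $\mathcal F_t$, and an adapted $\mathbb R^d_+$-valued process $(Z_s)_{s\ge t}$ such that:

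(i) $Z_t=z$ on $B$, $Z=0$ outside $B$, and $E^{P'}[Z_{s+1}\mid\mathcal F_s]=Z_s$ for $t\le s<T$;

(ii) $P'$-a.s. on $B$, $Z_s\in\operatorname{ri}K_s^*$ for $s>t$, and $E^{P'}[\tilde U(Z_T)\mid\mathcal F_t]\le\bar w_t(z)+\varepsilon$.

*Proof.* By (A), there are universally measurable $\varepsilon/T$-optimal controls $a_s(\omega,z)$ for (8), defined on $\{\bar w_s<\infty\}$. Keep the kernels of $P$ before time $t$. Put $B_t=B$, and define $Z_t$ as in (i).

Proceed recursively for $s\ge t$. For $\omega\in B_s$, take $a=a_s(\omega,Z_s(\omega))$ and put $P'_s(\omega)=p_a$ and $Z_{s+1}(\omega,\cdot)=f_a$. For $\omega\notin B_s$, put $P'_s(\omega)=P_s(\omega)$ and $Z_{s+1}(\omega,\cdot)=0$. Set
$$
B_{s+1}=(B_s\times\Omega_1)\cap\{w_{s+1}(Z_{s+1})<\infty\}.
$$
All these objects are universally measurable, so $P'\in\mathcal P$. On $B_s$,
$$
\int w_{s+1}(Z_{s+1})\,dP'_s\le\bar w_s(Z_s)+\varepsilon/T<\infty.
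$$
Thus every $B_s$ equals $B$ up to a $P'$-null set. On $B_{s+1}$ we have $Z_{s+1}\in\operatorname{ri}K_{s+1}^*$ and $w_{s+1}(Z_{s+1})=\bar w_{s+1}(Z_{s+1})$. Iterating the displayed inequality gives (ii). Property (i) follows from the constraint in (8). ∎

**The conjugate functions.** For $\alpha\in\{0,1\}$ and $y\in\mathbb R^d$, put
$$
v_t^\alpha(\omega,y)=\inf\{\alpha w_t(\omega,z)+y\cdot z:\ z\in\operatorname{dom}w_t(\omega,\cdot)\}.
$$
Define $\bar v_t^\alpha$ in the same way from $\bar w_t$. The case $\alpha=1$ will produce the optimal strategy, and the case $\alpha=0$ will detect arbitrage.

By (A), these functions are l.s.a. in $\omega$ for fixed $y$. Since $z\ge0$,
$$
v_t^\alpha(\omega,y)=\inf\{v_t^\alpha(\omega,q):q\in\mathbb Q^d,\ q\ge y\},
$$
and likewise for $\bar v_t^\alpha$. They are therefore $\mathcal F_t\otimes\mathcal B(\mathbb R^d)$-measurable. We write
$$
m_t=v_t^1(\cdot,\mathbf 1)\in[0,\infty].
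$$

**Lemma 5.** We have $v_T^1=\bar v_T^1=U$, $v_T^0=\bar v_T^0$ and $\{y:\bar v_T^0(y)\ge0\}=K_T$.

*Proof.* Fix $\omega$ and put $D=\operatorname{dom}\tilde U$. The biconjugate theorem gives $D\neq\emptyset$ and $\bar v_T^1=U$.

If $y\in K_T$, then $\tilde U(z)\ge U(ny)-ny\cdot z\ge-ny\cdot z$ for all $n$. So $y\cdot z\ge0$ on $D$. Conversely, suppose that $y\cdot z\ge0$ on $D$. Then $U(ny)=\inf_{z\in D}\{\tilde U(z)+ny\cdot z\}\ge0$ for all $n$, and Assumption 2(ii) gives $y\in K_T$. This proves the last claim.

By the bipolar theorem, $K_T^*$ is the closure of $\{\rho z:\rho>0,\ z\in D\}$. Hence $D$ is not contained in the relative boundary of $K_T^*$. It follows that $\operatorname{ri}D\subset\operatorname{ri}K_T^*$ [22, Corollary 6.5.2]. A convex function has the same infimum over its domain as over the relative interior of its domain [22, Corollary 7.3.1]. Therefore $v_T^\alpha=\bar v_T^\alpha$. ∎

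**Lemma 6.** Let $t<T$, $\omega\in\Omega_t$ and $p\in\mathcal P_t(\omega)$, with $m_{t+1}(\omega,\cdot)\in L^1(p)$. Then, for all $y\in\mathbb R^d$ and $\alpha\in\{0,1\}$, the function $v_{t+1}^\alpha(\omega,\cdot,y)^+$ is $p$-integrable, and
$$
\bar v_t^\alpha(\omega,y)\le\int v_{t+1}^\alpha(\omega,\omega',y)\,p(d\omega').
$$
In particular, $\operatorname{dom}\bar w_t(\omega,\cdot)\neq\emptyset$.

*Proof.* Write $w=w_{t+1}(\omega,\cdot,\cdot)$ and $v=v_{t+1}^\alpha(\omega,\cdot,y)$. By (A), there is $f_0$ such that
$$
w(f_0)+\mathbf 1\cdot f_0\le m_{t+1}(\omega,\cdot)+1\quad p\text{-a.s.}
$$
Thus $f_0$ and $w(f_0)$ are integrable. The function $g_0=\alpha w(f_0)+y\cdot f_0$ is then an integrable upper bound for $v$.

Fix $k\in\mathbb N$. Again by (A), there is $f$ such that, $p$-a.s.,
$$
w(f)<\infty\quad\text{and}\quad\alpha w(f)+y\cdot f\le\max(v,-k)+1/k.
$$
Let $A_j=\{w(f)+|f|\le j\}$. Let $f_j$ equal $f$ on $A_j$ and $f_0$ elsewhere. The control $(p,f_j)$ has finite mean and finite cost in (8). Hence
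$$
\bar v_t^\alpha(\omega,y)\le\int_{A_j}\big(\max(v,-k)+1/k\big)\,dp+\int_{A_j^c}g_0\,dp.
$$
Let $j\to\infty$, using dominated convergence. Then let $k\to\infty$, using monotone convergence. ∎

**The constraint qualification.** For $t<T$, call $\omega\in\Omega_t$ *regular* if
$$
\operatorname{ri}\operatorname{dom}\bar w_t(\omega,\cdot)\cap\operatorname{ri}K_t^*(\omega)\neq\emptyset.
$$
At a regular point, apply (C) to the function that equals $\alpha\bar w_t$ on $\operatorname{dom}\bar w_t$ and $+\infty$ elsewhere. This gives
$$
v_t^\alpha(\omega,y)=\max_{y'\in y-K_t(\omega)}\bar v_t^\alpha(\omega,y')<\infty.\tag{9}
$$
Suppose that quasi every $\omega\in\Omega_t$ is regular, and let $Y$ be $\mathcal F_t$-measurable. By (9) and (B), there is an $\mathcal F_t$-measurable $Y'$ such that
$$
Y'-Y\in-K_t,\qquad\bar v_t^\alpha(Y')=v_t^\alpha(Y)\quad\text{q.s.}\tag{10}
$$
On the exceptional set we take $Y'=Y$.

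We will prove the following statement by backward induction.

$(\mathrm H_t)$: For $t\le s\le T$, $m_s\in L^1(P)$ for all $P\in\mathcal P$. For $t\le s<T$, quasi every $\omega\in\Omega_s$ is regular.

**Lemma 7.** Let $t<T$ and assume $(\mathrm H_{t+1})$. Let $\alpha\in\{0,1\}$, and let $Y_t$ be $\mathcal F_t$-measurable with $\bar v_t^\alpha(Y_t)>-\infty$ q.s. Then $Y_t$ extends to an adapted process $(Y_s)_{s\ge t}$ with the following properties:

(i) $Y_s-Y_{s-1}\in-K_s$ for $s>t$, and $Y_T=Y_{T-1}$;

(ii) $M_s=\bar v_s^\alpha(Y_s)$ is a generalized submartingale under every $P\in\mathcal P$.

*Proof.* For $t<s<T$, obtain $Y_s$ from $Y_{s-1}$ by (10). Put $Y_T=Y_{T-1}$. Together with Lemma 5, this gives $M_{s+1}=v_{s+1}^\alpha(Y_s)$ q.s. for $t\le s<T$.

Fix $P\in\mathcal P$. By $(\mathrm H_{t+1})$ and Fubini's theorem, Lemma 6 applies to $p=P_s(\omega)$ for $P$-a.e. $\omega\in\Omega_s$. It yields
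$$
E^P[M_{s+1}^+\mid\mathcal F_s]<\infty,\qquad M_s\le E^P[M_{s+1}\mid\mathcal F_s].
$$
Since $M_t>-\infty$ a.s., forward induction shows that $M$ is a.s. real-valued and that $E^P[|M_{s+1}|\mid\mathcal F_s]<\infty$. ∎

**Lemma 8.** Statement $(\mathrm H_0)$ holds.

*Proof.* We have $m_T=U(\mathbf 1)\ge0$. Under Assumption 3(a), it is integrable under every prior by (7). Under (b), it is bounded by $\tilde U(Z_T)+\mathbf 1\cdot Z_T\in L^1(P')\subset L^1(P)$. This proves $(\mathrm H_T)$. Now let $t<T$ and assume $(\mathrm H_{t+1})$.

*Step 1: separation.* Define
$$
\Phi(\omega)=\big\{y\in-K_t(\omega):\ \bar v_t^0(\omega,y)\ge0,\ \text{ and }\ \big(y\notin K_t(\omega)\text{ or }\bar v_t^0(\omega,-y)<0\big)\big\}.
$$
By Lemma 6, $\operatorname{dom}\bar w_t\neq\emptyset$ q.s. Suppose that this set is nonempty at $\omega$ and that $\omega$ is not regular. Then a hyperplane through the origin separates it properly from $K_t^*(\omega)$ [22, Theorems 11.3 and 11.7]. That is, there is $y$ such that $y\cdot z\le0$ on $K_t^*$ and $y\cdot z\ge0$ on $\operatorname{dom}\bar w_t$, and $y\cdot z$ does not vanish identically on both sets. This says exactly that $y\in\Phi(\omega)$.

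To prove regularity, it thus suffices to show that $B=\{\Phi\ne\emptyset\}$ is null for all priors. By (B), $B\in\mathcal F_t$ and $\Phi$ has an $\mathcal F_t$-measurable selector $Y_t$ on $B$. Put $Y_t=0$ outside $B$. Apply Lemma 7 with $\alpha=0$ to obtain $Y$ and $M$. Note that $Y_t\in-K_t$ and $M_t\ge0$.

*Step 2: $Y_T\in K_T$ q.s.* By Lemma 5, it is enough to prove that $M_T=0$ a.s. under each $P\in\mathcal P$.

Under Assumption 3(a), $\bar v_T^0(\mathbf 1)\le U(n\mathbf 1)/n\to0$. The function $\bar v_T^0$ is nondecreasing and positively homogeneous, so it is nonpositive everywhere. Hence $M_T\le0\le M_t$, and Lemma 1(ii) applies to $-M$.

Under (b), take $(P',Z)$ and $\lambda$ corresponding to $P$. For $\mu\in\{1,\lambda\}$, the process $\mu Z\cdot Y-M$ is a generalized $P'$-supermartingale. It is nonpositive at time $t$. It is nonnegative at time $T$, because $\mu Z_T\in\operatorname{dom}\tilde U$ a.s. By Lemma 1(ii),
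$$
M_T=Z_T\cdot Y_T=\lambda Z_T\cdot Y_T.
$$
Hence $M_T=0$ $P'$-a.s., and so $P$-a.s.

*Step 3: $B$ is null for all priors.* Let $X_s=Y_s$ for $t\le s<T$, and let $X_s=0$ for $s<t$ and for $s=T$. Since $Y_{T-1}=Y_T\in K_T$ q.s., the increments $\eta_s=X_s-X_{s-1}$ form a strategy in $\mathcal A$ with zero outcome. By $\mathrm{NA}_{\rm lin}(\mathcal P)$, $\eta_s\in K_s$ q.s. for all $s$. In particular $Y_t\in K_t$ q.s. The definition of $\Phi$ then gives $\bar v_t^0(-Y_t)<0$ q.s. on $B$.

Suppose that $P(B)>0$ for some $P\in\mathcal P$. Choose a Borel set $B_0\subset B$ with $P(B_0)>0$ on which $Y_t$ is Borel and $\bar v_t^0(-Y_t)<0$. The set
$$
\{(\omega,z):\omega\in B_0,\ \bar w_t(\omega,z)<\infty,\ z\cdot Y_t(\omega)>0\}
$$
is analytic and has projection $B_0$. Choose a selector $z$ by (A), and apply Lemma 4 on $B_0$ to obtain a prior $P''$ and a process $Z$.

Since $\eta_s\in K_s$ also $P''$-a.s., Lemma 1(iii) shows that $-Z\cdot X$ is a generalized $P''$-supermartingale. It is nonpositive at time $t$ and zero at time $T$, so it vanishes by Lemma 1(ii). But it is strictly negative at time $t$ on $B_0$, and $P''(B_0)=P(B_0)>0$. This contradiction shows that quasi every $\omega\in\Omega_t$ is regular.

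*Step 4: integrability of $m_t$.* We can now use (10) at time $t$. Choose a new $Y_t\in\mathbf 1-K_t$ with $\bar v_t^1(Y_t)=m_t\ge0$ q.s. Lemma 7 with $\alpha=1$ gives $Y$ and $M$ such that $M_t=m_t$ and $M_T=U(Y_T)>-\infty$ q.s. Fix $P\in\mathcal P$.

Under Assumption 3(a), (7) gives $M_T^+\in L^1(P)$. Lemma 1(i), applied to $-M$, gives $m_t\le E^P[M_T^+\mid\mathcal F_t]$.

Under (b), $Z\cdot Y-M$ is a generalized $P'$-supermartingale whose terminal value is at least $-\tilde U(Z_T)$. Since $Z_t\cdot Y_t\le Z_t\cdot\mathbf 1$, Lemma 1(i) gives
$$
m_t\le Z_t\cdot\mathbf 1+E^{P'}[\tilde U(Z_T)\mid\mathcal F_t]\in L^1(P')\subset L^1(P).
$$
This proves $(\mathrm H_t)$. ∎

**The final argument.** The point of $\Omega_0$ is regular, so $v_0^1(x)<\infty$. Let $z\in\operatorname{dom}w_0$ and $\varepsilon>0$. Lemma 4 with $t=0$ provides a pair in $\mathcal Z^\circ(x)$ with dual value at most $w_0(z)+x\cdot z+\varepsilon$. Therefore
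$$
\inf_{\mathcal Z^\circ(x)}J_x\le v_0^1(x)<\infty.\tag{11}
$$
If $v_0^1(x)=-\infty$, every strategy satisfies (6).

Otherwise, use (9) to choose $Y_0\in x-K_0$ with $\bar v_0^1(Y_0)=v_0^1(x)$. Extend it by Lemma 7 with $\alpha=1$. Put $\eta_0=Y_0-x$ and $\eta_s=Y_s-Y_{s-1}$ for $s\geq 1$. Then $\eta\in\mathcal A$, $M_0=v_0^1(x)$ and $M_T=U(x+\sum_s\eta_s)$.

Fix $P\in\mathcal P$. We claim that $M_T^+\in L^1(P)$. Under Assumption 3(a), this follows from (7). Under (b), let $\mu\in\{1,\lambda\}$. The generalized $P'$-supermartingale $\mu Z\cdot Y-M$ starts from a constant, and its terminal value is at least $-\tilde U(\mu Z_T)$. By Lemma 1(i), it is a true supermartingale. Thus both $Z_T\cdot Y_T-M_T$ and $\lambda Z_T\cdot Y_T-M_T$ are $P'$-integrable. Since $\lambda\neq1$, we obtain $M_T\in L^1(P')\subset L^1(P)$, which proves the claim.

By Lemma 1(i), $M$ is a true $P$-submartingale. Hence
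$$
E^P\Big[U\Big(x+\sum_s\eta_s\Big)\Big]\ge v_0^1(x)\qquad\text{for every }P\in\mathcal P.
$$
Together with (11), this proves (6). ∎

### 4.3. Proof of Theorem 1 (general case)

We represent the options and the endowment as positions in additional assets with positive payoffs. The integrability and calibration conditions in $\mathcal Z^\circ(\xi)$ then follow from the definition of a consistent price system in the larger market.

*Step 1: the extended market.* Put
$$
g_0=\varphi,\qquad g_i=\varphi+\zeta_i\quad(1\le i\le e),\qquad g_{e+1}=\varphi+\xi.
$$
Then $\mathbf 1\le g_j\le2\varphi$. For $(x,b)\in\mathbb R^d\times\mathbb R^{e+2}$ and $\ell\in\mathbb R^e$, define
$$
\Gamma(x,b)=x+\sum_{j=0}^{e+1}b_jg_j,\qquad
\Lambda\ell=\Big(-\sum_i\ell_i,\ \ell_1,\dots,\ell_e,\ 0\Big).
$$
Then $\Gamma(0,\Lambda\ell)=\sum_i\ell_i\zeta_i$. The constant vector $\hat x=(0,(-1,0,\dots,0,1))$ satisfies $\Gamma\hat x=\xi$. Define $\hat U=U\circ\Gamma$ and
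$$
\begin{aligned}
\hat K_0&=\{(k+c(\ell)\mathbf 1_d,\ b-\Lambda\ell):k\in K_0,\ b\in\mathbb R^{e+2}_+,\ \ell\in\mathbb R^e\},\\
\hat K_t&=K_t\times\mathbb R^{e+2}_+\quad(0<t<T),\\
\hat K_T&=\Gamma^{-1}K_T.
\end{aligned}
$$
These are convex cones containing the positive orthant. For $\hat K_0$, convexity uses the sublinearity of $c$ and the fact that $\mathbf 1_d\in K_0$. They are also closed. For $\hat K_0$, the coordinates of $\Lambda\ell$ sum to zero, so a bound on $b-\Lambda\ell$ bounds $b\ge0$ and then $\ell$. Closedness follows by passing to subsequences.

The dual cones are
$$
\begin{aligned}
\hat K_0^*&=\{(z,q)\in K_0^*\times\mathbb R^{e+2}_+:\ |q_i-q_0|\le c_iz^d,\ 1\le i\le e\},\\
\hat K_t^*&=K_t^*\times\mathbb R^{e+2}_+\quad(0<t<T),\\
\hat K_T^*&=\Gamma^\top K_T^*=\{(z,(g_j\cdot z)_j):z\in K_T^*\}.
\end{aligned}
$$
These random sets are Borel measurable, and hence so are the $\hat K_t$. The function $\hat U$ satisfies Assumption 2 for $\hat K_T$, with the point $(x_0,0)$. Since $\Gamma$ is onto, the conjugate of $\hat U$ at $\Gamma^\top z$ equals $\tilde U(z)$.

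*Step 2: strategies and no-arbitrage.* A strategy $\hat\eta$ of the extended market satisfies
$$
\hat\eta_0=(-k_0-c(\ell)\mathbf 1_d,\ \Lambda\ell-b^0),\qquad
\hat\eta_t=(-k_t,-b^t)\quad(0<t<T),\qquad
\Gamma\hat\eta_T=-k_T,
$$
for some $\ell\in\mathbb R^e$ and adapted $k_t\in K_t$ and $b^t\ge0$, q.s. Put $\beta=\sum_{t<T}\Gamma(0,b^t)\ge0$. Define $\eta_t=-k_t$ for $t<T$ and $\eta_T=-k_T-\beta$. Then $\eta\in\mathcal A$ and
$$
\Gamma\sum_t\hat\eta_t=G^{\ell,\eta}.\tag{12}
$$

Suppose that $\sum_t\hat\eta_t=0$ q.s. By (12) and $\mathrm{NA}_{\rm lin}(\mathcal P)$, we have $c(\ell)=0$ and $\eta_t\in K_t$ q.s. Thus $-\beta=\eta_T+k_T\in K_T$. Wherever some $b^t$ is nonzero, $\beta$ dominates a positive multiple of $\mathbf 1_d$. This would give $-\mathbf 1_d\in K_T$, contrary to Assumption 1. So all $b^t$ vanish q.s., and $-k_t\in K_t$ q.s. for all $t$.

It follows that $\hat\eta_t\in\hat K_t$ q.s. For $t=0$, use the parameter $-\ell$ in the definition of $\hat K_0$. Hence the extended market, which has no options, satisfies $\mathrm{NA}_{\rm lin}(\mathcal P)$.

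*Step 3: Assumption 3.* For every constant vector $\hat x'$ there is $n$ with $\Gamma\hat x'\le n\varphi$. Thus (12) and Assumption 3(a) imply (7) for $\hat U$. The growth condition also carries over, because for fixed $\omega$ the vector $\Gamma(1,\dots,1)$ lies between $\mathbf 1$ and a multiple of $\mathbf 1$.

Under Assumption 3(b), put $\hat Z_t=E^{P'}[\Gamma^\top Z_T\mid\mathcal F_t]$. This is well defined because $E^{P'}[\varphi\cdot Z_T]<\infty$. By (3) and the formulas for the dual cones, $\hat Z_t\in\hat K_t^*$ a.s. Hence $(P',\hat Z)$ verifies (b) for $\hat U$.

*Step 4: price systems.* Let $(P,\hat Z)$ be strictly consistent in the extended market, and write $\hat Z=(Z,q)$. The projection of $\hat K_t^*$ on the first $d$ coordinates is $K_t^*$. Linear maps commute with taking relative interiors of convex sets [22, Theorem 6.6], so $Z_t\in\operatorname{ri}K_t^*$.

Next, $\hat Z_T=\Gamma^\top Z_T$. The time-zero values of $q$ are therefore $q_j=E^P[g_j\cdot Z_T]<\infty$. In particular,
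$$
E^P[\varphi\cdot Z_T]<\infty,\qquad q_i-q_0=E^P[\zeta_i\cdot Z_T]\quad(1\le i\le e),
$$
which gives (3).

If $c_i>0$, the two linear forms $c_iz^d\pm(q_i-q_0)$ are nonnegative on $\hat K_0^*$. They are positive at $(z,0)$ for $z\in\operatorname{ri}K_0^*$. They are therefore positive on $\operatorname{ri}\hat K_0^*$, and (3) is strict. Thus $(P,Z)\in\mathcal Z^\circ(\xi)$. The dual value of $(P,\hat Z)$ for the endowment $\hat x$ equals $J_\xi(P,Z)$.

*Step 5: conclusion.* Let $\hat D$ be the infimum of the dual objective over strictly consistent pairs in the extended market. By Steps 1–3, Section 4.2 applies. It gives $\hat D<\infty$ and a strategy $\hat\eta$ with robust utility at least $\hat D$. For the corresponding $(\ell,\eta)$, identity (12) and Step 4 give
$$
\inf_{P\in\mathcal P}E^P\big[U(\xi+G^{\ell,\eta})\big]
=\inf_{P\in\mathcal P}E^P\Big[\hat U\Big(\hat x+\sum_t\hat\eta_t\Big)\Big]
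\ge\hat D\ge\inf_{\mathcal Z^\circ(\xi)}J_\xi.
$$
This proves (6) and shows that its right side is less than $+\infty$. ∎

### 4.4. Proof of Theorem 2

Sufficiency follows from Theorem 1. Conversely, let $(\ell,\eta)$ violate Definition 1. If $c(\ell)>0$, put $A=\Omega$. Otherwise choose $t$ and a Borel set $A\subset\{\eta_t\notin K_t\}$ that is charged by some prior.

Let $(P,Z)\in\mathcal Z^\circ(0)$, and put $N_s=Z_s\cdot\sum_{r\le s}\eta_r$. Since $G^{\ell,\eta}=0$,
$$
N_T=c(\ell)Z_T^d-\sum_i\ell_i\,\zeta_i\cdot Z_T.
$$
This variable is integrable. Its mean is nonnegative, and it is strictly positive if $c(\ell)>0$. By Lemma 1, $N$ is a true supermartingale, and taking conditional expectations step by step gives
$$
E^P[N_T]=\sum_sE^P[Z_s\cdot\eta_s]\le0.
$$
Thus $\mathcal Z^\circ(0)$ is empty if $c(\ell)>0$. Otherwise $Z_t\cdot\eta_t=0$ a.s. Since $Z_t\in\operatorname{ri}K_t^*$ and $\eta_t\in-K_t$, the vector $\eta_t$ is then orthogonal to $K_t^*$. Hence $\eta_t\in K_t$ a.s.

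In both cases, $P(A)=0$ for every $(P,Z)\in\mathcal Z^\circ(0)$. The utility
$$
U(\omega,x)=\min\{L(\omega,x),0\}+1_{A^c}(\omega)
$$
satisfies Assumption 2 and is bounded from above. Since $\tilde U\ge1$ on $A^c$, we have $\inf_{\mathcal Z^\circ(0)}J_0\ge1$. But $V(0)\le\inf_{P\in\mathcal P}P(A^c)<1$. ∎

### 4.5. Proof of Proposition 2

Lemma 2 gives $a\ge0$. For $\beta>0$ and $r\in\mathbb R$, we have $\mathcal Z^\circ(x+r\mathbf 1_d-\beta\xi)=\mathcal Z^\circ(\xi)$. By Theorem 1, the inequality $V(x+r\mathbf 1_d-\beta\xi)\ge V(x)$ holds if and only if
$$
a(P,Z)+rZ_0^d-\beta E^P[\xi\cdot Z_T]\ge0\qquad\text{for all }(P,Z)\in\mathcal Z^\circ(\xi).
$$
This proves the price formula. It also shows that $\pi(\beta\xi)/\beta$ increases to
$$
r^*=\sup\big\{E^P[\xi\cdot Z_T]/Z_0^d:\ (P,Z)\in\mathcal Z^\circ(\xi),\ a(P,Z)<\infty\big\}>-\infty.
$$

Suppose that $\xi$ can be superhedged from capital $r$. Adding $\beta$ times the superhedge to any strategy, and using the sublinearity of $c$, shows that $\pi(\beta\xi)\le\beta r$. Thus $r^*\le\bar\pi(\xi)$.

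For the reverse inequality, assume $r^*<\infty$. The function $\tilde u$ is finite at $0$, because $u$ is bounded from above. It is finite at some $y_0>0$, because $u$ is nonconstant. By convexity, it is bounded from above on $[0,y_0]$. Hence $a(P,Z)<\infty$ whenever $Z_T^d\le y_0$ a.s.

Apply Theorem 1 to the scalar utility $u_1(r)=y_0\min(r,0)$ and the endowment $r^*\mathbf 1_d-\xi$. The conjugate $\tilde u_1$ is zero on $[0,y_0]$ and infinite elsewhere. By the definition of $r^*$, the dual value is nonnegative. An optimal strategy therefore satisfies
$$
E^P\big[\min\{L(r^*\mathbf 1_d-\xi+G^{\ell,\eta}),0\}\big]\ge0\qquad\text{for all }P\in\mathcal P.
$$
It superhedges $\xi$, and so $\bar\pi(\xi)\le r^*$. ∎

## Appendix: Duality gaps without Assumption 3

In both examples $T=1$, $d=2$, $e=0$ and $\Omega\subset\{0,1,2,\dots\}$. The cones are $K_t=\{x:x\cdot S_t\ge0\}$, with $S_0=(1,1)$ and $S_1(\omega)=(\omega,1)$. Holding $h$ shares yields a gain of at most $h(\omega-1)$. The priors charge both $0$ and $2$, so $\mathrm{NA}_{\rm lin}(\mathcal P)$ holds by Proposition 1(iii).

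**Example 1 (a finite robust value is not enough).** Let $\Omega=\{0,1,2,\dots\}$. Choose a probability $R$ with $R(\{0\})>0$ and $E^R[\sqrt\omega]=\infty$. Let $\mathcal P$ be the convex hull of $\delta_2$ and $R$. Take $\xi=\mathbf 1_d$, and let $u(r)=\sqrt r$ for $r\ge0$ and $u(r)=-\infty$ otherwise.

Solvency at $\omega=0$ forces $h\le1$. Evaluating under $\delta_2$ gives $V(\xi)\le\sqrt2$, while $h=0$ gives $V(\xi)\ge1$. Yet every prior has infinite value on its own. Under $\delta_2$, let $h\to\infty$. Under any other prior, take $h=1$. By Lemma 2, the other three expressions in (4) equal $+\infty$.

**Example 2 (the growth condition in (a) and the two multiples in (b)).** Let $\Omega=\{0,1,2\}$. Let $\mathcal P$ consist of the uniform law and all laws $p$ with $p_2>p_0$. This set is convex and Borel. Take $u(r)=r$ and $\xi=1_{\{1\}}\mathbf 1_d$.

The integrability part of Assumption 3(a) holds because $\Omega$ is finite. Assumption 3(b) would hold if $\lambda=1$ were allowed, with $P'$ uniform, $\kappa=3$ and $Z=S$.

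Expected utility is at most $p_1+h(p_2-p_0)$. For each $h$, this tends to $0$ as $p\to(\frac12,0,\frac12)$ within $\mathcal P$. Not trading gives a nonnegative value, so $V(\xi)=0$.

On the dual side, $\tilde u$ is finite only at $1$. A pair with finite dual value must therefore have $Z=S$. The martingale property then forces $P$ to be uniform. The dual value is $1/3$.
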